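\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}
\def\tr{{\rm Tr}\,}
\def\Z{{\cal Z}}
\def\R{{\cal R}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact asymptotics of quantum estimation\\
for non-differentiable models in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a quantum model is not smooth, lower bounds to the mean square error
(MSE) can be built from differences of density matrices, but they need not be
attainable. We find the attainable asymptotics for two wide classes of
finite-dimensional problems.
For a finite-valued function on any set of states whose eigenvalues are
bounded away from zero, the minimax MSE from $n$ copies is $e^{-nE}$ up to a
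polynomial factor. To obtain $E$, one continues the exponent of Tsuda and
Matsumoto to non-Hermitian matrices, takes its plurisubharmonic envelope, and
finds the lowest mountain pass between states with different values.
The formula needs no regularization. Under the same eigenvalue condition it
gives the Chernoff and Hoeffding exponents of arbitrary composite i.i.d.\
hypotheses. The method also gives the exponent of the best unbiased estimator
at an invertible state.
For a bounded semialgebraic function of states of any rank, such as
concurrence, the minimax MSE either decays at least exponentially or is
asymptotic to $C_*n^{-\gamma}$, where $\gamma$ is rational and $C_*$ is a limit
of difference bounds.
\end{abstract}

\section{Introduction}

Quantum state estimation asks how accurately a property of a state can be read
from $n$ copies of it \cite{helstrom,holevo}. The state belongs to a known set,
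the {\it model}, and the property is a function $g$ on this set. For regular
models and smooth functions the asymptotic theory is well developed
\cite{kahnguta,ych,fy}.

Many natural problems are not of this kind. Entanglement measures have
singular points, models have corners, and $g$ may take only finitely many
values. Tsuda and Matsumoto \cite{tm} began a general theory of such problems
by putting differences in the place of derivatives. They proved asymptotic
lower bounds in a discrete case and in a continuous case, both based on the
right logarithmic derivative (RLD). They left open an asymptotic theory based
on the sharper symmetric logarithmic derivative (SLD), whose difference version
has no simple product rule. Bounds with many test points have since been
developed in \cite{gs,reichert}.

In the discrete case even the exponent of the error is a difficult quantity.
For two states it is the quantum Chernoff distance \cite{ns,audenaert}. For
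finitely many states with distinct values of $g$ it is the least pairwise
Chernoff distance \cite{li}. Once two states share a value of $g$, the pairwise
formula can fail \cite{msw}. The general results known to us are regularized
expressions \cite{bbh} or one-sided bounds, notably those built from matrix
geometric means \cite{msw,fmvw}.

Our aim is to determine what can be attained in both cases, in finite
dimension and with arbitrary collective measurements.
\begin{itemize}
\item In the discrete case, for any model whose eigenvalues are bounded away
from zero, we determine the optimal error up to a polynomial factor
(Theorem~\ref{th:discrete}). The exponent is obtained from the RLD quantity of
\cite{tm} by a construction on the complex matrices of a single copy. This
settles the direct error exponents of composite i.i.d.\ hypotheses under the
same condition (Corollary~\ref{cor:test}). For unbiased estimators at an
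invertible state, the exponent is an explicit minimum
(Theorem~\ref{th:unbiased}).
\item In the continuous case we use an SLD-type difference bound which does
have a product rule. Under a growth condition on the modulus of continuity, a
fixed number of test points makes it almost attainable
(Theorem~\ref{th:finite}). For bounded semialgebraic functions whose error is
not exponentially small, this gives an exact power law
(Theorem~\ref{th:power}).
\end{itemize}

Section~\ref{sec:pre} reviews earlier theory and the tools we quote.
Section~\ref{sec:new} states the results, Section~\ref{sec:ex} applies them,
and Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:disc} lists
what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Classical estimation theory}

The inequality of Hammersley, Chapman and Robbins \cite{ham,cr} compares the
true distribution with one other distribution. With arbitrarily many test
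points it becomes Barankin's bound, which is the least variance of an unbiased
estimator \cite{barankin}. Without unbiasedness, the usual criterion is the
minimax risk. Donoho and Liu \cite{dl} showed that in many problems its order
is given by a two-point quantity, the modulus of continuity in Hellinger
distance. Exact constants usually come from a limit experiment \cite{vdv}.

\subsection{Quantum estimation theory}

Let ${\cal H}=\mathbb C^d$ with $d\ge2$, and put $N=d^2-1$. A model is any
nonempty set $\Theta$ of density matrices on $\cal H$, and
$g:\Theta\to\mathbb R^m$ is bounded and not constant. An estimator is a POVM
$M$ on ${\cal H}^{\otimes n}$ with outcomes in $\mathbb R^m$. Its MSE and the
minimax MSE are
\[
V_\rho(M)=\int|x-g(\rho)|^2\,\tr\rho^{\otimes n}M(dx),\qquad
R_n=\inf_M\sup_{\rho\in\Theta}V_\rho(M).
\]
For $m=1$, the observable $T=\int xM(dx)$ satisfies
\begin{equation}\label{eq:pvm}
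V_\rho(M)\ge\tr\rho^{\otimes n}(T-g(\rho))^2,
\end{equation}
with equality for the spectral measure of $T$ \cite{holevo}. In the discrete
case the known difference bound reads as follows.

\begin{proposition}[\cite{tm}]\label{prop:tm}
Let $m=1$, $\rho>0$ and $g(\rho)\ne g(\sigma)$. If the biases of $M_n$ at $\rho$
and $\sigma$ are at most $|g(\rho)-g(\sigma)|/3$ in absolute value, then
\[
\limsup_{n\to\infty}-\frac1n\log V_\rho(M_n)\le\log\tr\rho^{-1}\sigma^2 .
\]
\end{proposition}

\subsection{Tools from complex analysis}

An upper semicontinuous function on $\mathbb C^N$ is {\it plurisubharmonic}
(psh) if on every complex line it is subharmonic or identically $-\infty$. An
example is $\log\|f\|$ for a holomorphic map $f$. We quote four classical
theorems. Averages over the unit circle are taken with normalized arc length.

\begin{itemize}
\item[(H)] \cite[Theorem 4.4.2]{hormander} Let $\varphi$ be psh on
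$\mathbb C^N$, and let $v$ be a $\bar\partial$-closed $(0,1)$-form with
$\int|v|^2e^{-\varphi}<\infty$. Then $\bar\partial u=v$ has a solution with
$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|v|^2e^{-\varphi}$.
\item[(C)] \cite[Chapter VII]{hormander} If holomorphic functions
$u_1,\dots,u_l$ have no common zero on a pseudoconvex open set, then
$\sum u_jH_j=1$ there for some holomorphic $H_j$. Open sublevel sets of psh
functions on $\mathbb C^N$ are pseudoconvex.
\item[(P)] \cite{poletsky} The largest psh minorant of a continuous function
$w$ on $\mathbb C^N$ has at $z$ the following value. It is the infimum of the
circle average of $w\circ\phi$, over maps $\phi$ holomorphic near the closed
unit disc with $\phi(0)=z$.
\item[(W)] \cite{wm} Let $A$ be a measurable matrix function on the circle with
$\lambda I\le A\le I$, where $\lambda>0$. Then $A=FF^\dagger$ almost everywhere,
where $F$ and $F^{-1}$ are bounded and holomorphic in the disc. The matrix
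$F(0)F(0)^\dagger$ is uniquely determined. The same holds for factorizations
$A=G^\dagger G$ and the matrix $G(0)^\dagger G(0)$.
\end{itemize}

\section{Attainable bounds for non-differentiable models}\label{sec:new}

\subsection{Non-asymptotic theory}

Let $\Z$ be the set of all complex $d\times d$ matrices of trace one. It is a
complex affine space of dimension $N$, with the Hilbert--Schmidt norm
$\|\cdot\|$. For $\rho>0$ put
\[
\|X\|_\rho^2=\tr\rho^{-1}XX^\dagger,\qquad
q_\rho(Z)=\log\min\{\|Z\|_\rho^2,\ \|Z^\dagger\|_\rho^2\}.
\]
On $\Z$ we have $\|Z\|_\rho^2=1+\|Z-\rho\|_\rho^2$, so $q_\rho\ge0$ and
$q_\rho(\rho)=0$. For a state $\sigma$, the number $q_\rho(\sigma)$ is the
exponent in Proposition~\ref{prop:tm}.

Where indicated, we assume that for some $\lambda>0$
\begin{equation}\label{eq:F}
\rho\ge\lambda I\quad\mbox{for all }\rho\in\Theta .
\end{equation}
To allow different exponents at different states, fix a bounded function
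$r:\Theta\to\mathbb R$ and put
\[
R_n^r=\inf_M\sup_{\rho\in\Theta}e^{nr(\rho)}V_\rho(M).
\]
Thus $R_n^0=R_n$.

\begin{definition}\rm
Under (\ref{eq:F}), the {\it potential} $\Phi$ of $(\Theta,r)$ is the largest
psh function on $\Z$ which does not exceed
\[
w(Z)=\inf_{\rho\in\Theta}\{q_\rho(Z)-r(\rho)\}.
\]
\end{definition}

The potential exists and is Lipschitz (Lemma~\ref{lem:env}). It depends on
neither $n$ nor $g$. Our first inequality bounds a difference of $g$ by an
integral along a complex path.

\begin{theorem}\label{th:path}
Assume (\ref{eq:F}). For all $\rho,\sigma\in\Theta$, every piecewise smooth path
$\cal C$ from $\rho$ to $\sigma$ in $\Z$, and every $n\ge1$,
\[
\sqrt{R_n^r}\ \ge\
\frac{|g(\rho)-g(\sigma)|}
{e^{-nr(\rho)/2}+e^{-nr(\sigma)/2}
+n\lambda^{-1/2}\int_{\cal C}e^{n\Phi(Z)/2}\,\|dZ\|}.
\]
\end{theorem}

The potential can also be written with matrix means. A {\it design} divides
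the unit circle into finitely many arcs. It gives the $j$-th arc a state
$\rho_j\in\Theta$ and a side, left or right. Put $(A_L,A_R)=(\rho_j,I)$ on a left
arc and $(A_L,A_R)=(I,\rho_j)$ on a right arc. Factor $A_L=FF^\dagger$ and
$A_R=G^\dagger G$ by (W), and set
\[
\alpha=F(0)F(0)^\dagger,\qquad \beta=G(0)^\dagger G(0).
\]
Let $\bar r$ be the circle average of $r(\rho_j)$. If the values of $A_L$
commute, then $\log\alpha$ is the average of $\log A_L$, and likewise for
$\beta$. In general these are the means which arise in complex interpolation of
families of norms \cite{ccrsw}.

\begin{proposition}\label{prop:design}
Under (\ref{eq:F}),
\[
\Phi(Z)=\inf_{\rm designs}
\big\{\log\tr\alpha^{-1}Z\beta^{-1}Z^\dagger-\bar r\big\}.
\]
In particular, the potential of a single state $\rho>0$ with $r=0$ is
\begin{equation}\label{eq:single}
\Phi_\rho(Z)=\min_{0\le s\le1}\log\tr\rho^{-s}Z\rho^{s-1}Z^\dagger .
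\end{equation}
\end{proposition}

Our second bound does not need (\ref{eq:F}). Let $\Gamma$ be the Gram matrix of
unit vectors $v_1,\dots,v_k$, and let $y_1,\dots,y_k\in\mathbb R^m$. Write
$\R(\Gamma,y)$ for the minimax MSE in estimating $y_i$ from one copy of $v_i$.

For $m=1$ this is an SLD quantity. Given a probability vector $p$, let
$\Gamma_p=[\sqrt{p_ip_j}\,\Gamma_{ij}]$ have eigenvalues $\mu_a$ and
eigenvectors $e_a$, and let $D={\rm diag}(y)$. By (\ref{eq:pvm}), the Bayes risk
is the minimum of $\|T\Gamma_p^{1/2}-\Gamma_p^{1/2}D\|^2$ over Hermitian $T$, as
in Personick \cite{personick}. Minimizing entry by entry in the basis $e_a$, and
using the minimax theorem, gives
\begin{equation}\label{eq:sld}
\R(\Gamma,y)=\sup_p\ \frac12\sum_{\mu_a+\mu_b>0}
\frac{(\mu_a-\mu_b)^2}{\mu_a+\mu_b}\,|\langle e_a|D|e_b\rangle|^2 .
\end{equation}
The expression under the supremum is a quarter of the SLD Fisher information
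of the $k\times k$ family $e^{itD}\Gamma_pe^{-itD}$.

\begin{definition}\rm
Let $\tilde\Theta$ be the set of all purifications in $\cal H\otimes H$ of
states of $\Theta$, and regard $g$ as a function on $\tilde\Theta$. Put
\[
B_{n,k}=\sup\R\big([\langle\psi_i|\psi_j\rangle^n],\,[g(\psi_i)]\big),
\]
where $\psi_1,\dots,\psi_k\in\tilde\Theta$ and
$\|\psi_i-\psi_1\|\le k/\sqrt n$.
\end{definition}

Discarding the purifying systems shows that
\begin{equation}\label{eq:B}
R_n\ge B_{n,k}.
\end{equation}
The size of the matrices in this bound does not grow with $n$.

\subsection{Asymptotic theory}

\subsubsection*{Discrete case}

Define the {\it pass height}
\begin{equation}\label{eq:E}
E_r=\inf\ \max\Big\{-r(\rho),\ -r(\sigma),\ \max_{Z\in\cal C}\Phi(Z)\Big\}.
\end{equation}
The infimum is over $\rho,\sigma\in\Theta$ with $g(\rho)\ne g(\sigma)$, and over
continuous paths $\cal C$ from $\rho$ to $\sigma$ in $\Z$. For $r=0$ we have
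$\Phi\ge0$, and $\Phi=0$ on $\Theta$. Then $E_0$ is the level $t$ at which
$\{\Phi<t\}$ begins to connect states with different values of $g$.

\begin{theorem}\label{th:discrete}
Assume (\ref{eq:F}), and let $g$ take finitely many values. Then for all
$n\ge1$,
\[
C^{-1}n^{-4N}e^{-nE_r}\ \le\ R_n^r\ \le\ C\,n^{N+2}e^{-nE_r}.
\]
The constant $C$ depends only on $d$, $\lambda$, $\sup|r|$ and the set of values
of $g$.
\end{theorem}

The level sets of $g$ need not be finite, convex or symmetric. The theorem shows
in particular that $-\frac1n\log R_n$ converges, at the rate $O(n^{-1}\log n)$.

\begin{corollary}\label{cor:test}
Let $\Theta_0,\Theta_1$ be disjoint nonempty sets whose union satisfies
(\ref{eq:F}), and put $g=j$ on $\Theta_j$. For a test on $n$ copies, let
$\varepsilon_j$ be its worst error probability on
$\{\rho^{\otimes n}:\rho\in\Theta_j\}$.
\begin{enumerate}
\item The optimal value of $\max(\varepsilon_0,\varepsilon_1)$ is
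$e^{-nE_0+O(\log n)}$.
\item There are tests with $\varepsilon_j\le e^{-nr_j+o(n)}$ for $j=0,1$ if and
only if $E_r\ge0$, where $r=r_j$ on $\Theta_j$.
\end{enumerate}
\end{corollary}

Indeed, the MSE of an estimator with values in $\{0,1\}$ is its error
probability, and rounding to $\{0,1\}$ multiplies the MSE by at most $4$.

Proposition~\ref{prop:tm} concerns the error at one state under a condition on
the bias. Its exact counterpart for unbiased estimators is the following.

\begin{theorem}\label{th:unbiased}
Let $\Theta$ be any model, let $\rho\in\Theta$ be invertible, and let $m=1$.
Assume that $g$ has an unbiased estimator on $\Theta$ for some sample size. Let
$Y$ be the smallest complex algebraic subset of $\Z$ containing
$\{\sigma\in\Theta:g(\sigma)\ne g(\rho)\}$. Then the infimum $U_n$ of
$V_\rho(M)$ over unbiased estimators on $n$ copies satisfies
\[
\lim_{n\to\infty}-\frac1n\log U_n
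=\min_{Z\in Y}\ \min_{0\le s\le1}\ \log\tr\rho^{-s}Z\rho^{s-1}Z^\dagger .
\]
\end{theorem}

If $Z$ is a state, the inner minimum is at $s=1/2$. It is then the sandwiched
R\'enyi divergence of order two, in agreement with its known description as a
regularized measured divergence \cite{mo}. For infinite models the
non-Hermitian points of $Y$ matter, as Section~\ref{sec:qubit} shows.

\subsubsection*{Continuous case}

Here states of any rank are allowed. The modulus of continuity of $g$ in Bures
distance is
\[
\omega(t)=\sup\{|g(\psi)-g(\psi')|:\ \psi,\psi'\in\tilde\Theta,\
\|\psi-\psi'\|\le t\}.
\]

\begin{theorem}\label{th:finite}
Assume that for some $K\ge1$ and $\kappa\ge0$,
\begin{equation}\label{eq:dbl}
\omega(st)\le Ks^\kappa\omega(t)\qquad(s\ge1,\ t>0).
\end{equation}
For every $\epsilon>0$ there is $k$, depending only on $\epsilon,d,m,K,\kappa$,
such that
\[
R_{n+\lceil\epsilon n\rceil}\le(1+\epsilon)B_{n,k}\qquad\mbox{for all }n\ge1 .
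\]
\end{theorem}

On a convex model, (\ref{eq:dbl}) holds for every bounded $g$, with
$K=\kappa=2$. To see this, cut the segment between two states into
$\lceil s^2\rceil$ equal parts, and use the joint convexity of the squared Bures
distance.

We call $g$ {\it semialgebraic} if its graph over $\Theta$ is a finite union of
sets, each defined by finitely many real polynomial equations and inequalities.
Then $\omega$ is semialgebraic. Hence either $\omega$ vanishes near $0$, or
$\omega(t)/t^\gamma$ has a finite positive limit as $t\to0$ for some rational
$\gamma\ge0$ \cite{bcr}.

In the second case let $S_k(t)$ be the set of tuples $(h_i,y_i)_{i\le k}$ of the
form
\[
h_i=\frac{\psi_i-\psi_1}{t},\qquad y_i=\frac{g(\psi_i)-g(\psi_1)}{t^\gamma},
\]
where $\psi_i\in\tilde\Theta$, $\langle\psi_1|\psi_i\rangle\ge0$ and
$\|h_i\|\le k$. Let $S_k$ be the set of limits of such tuples along sequences
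$t\to0$. Finally, let
\[
\Gamma(h)_{ij}=\exp\big(\langle h_i|h_j\rangle-\tfrac12\|h_i\|^2
-\tfrac12\|h_j\|^2\big),
\]
which is the Gram matrix of the coherent states with amplitudes $h_i$.

\begin{theorem}\label{th:power}
Let $g$ be bounded and semialgebraic.
\begin{enumerate}
\item If $\omega$ vanishes near $0$, then $g$ takes finitely many values and
$R_n=O(e^{-cn})$ for some $c>0$. Under (\ref{eq:F}), the exact exponent is
$E_0$.
\item Otherwise,
\[
\lim_{n\to\infty}n^\gamma R_n=C_*:=\sup_k\max_{(h,y)\in S_k}\R(\Gamma(h),y),
\qquad 0<C_*<\infty .
\]
\end{enumerate}
\end{theorem}

In the definition of $S_k$, the base point $\psi_1$ may move with $t$. So $C_*$
takes account of states which approach a singular point, or a change of rank, at
any speed.

\section{Examples}\label{sec:ex}

\subsection{Estimation of concurrence}

Let $\Theta$ consist of all two-qubit states. Their concurrence \cite{wootters}
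is
\[
g(\rho)=\min\sum_{j=1}^4|w_j^T(\sigma_y\otimes\sigma_y)w_j|,
\]
where the minimum is over $4\times4$ matrices $W=(w_1,\dots,w_4)$ with
$WW^\dagger=\rho$. It is semialgebraic. The matrices $W$ are the purifications
of $\rho$. The sums for $W$ and $W'$ differ by at most
$\|W-W'\|\,\|W+W'\|$, and right multiplication by a unitary preserves distances.
Hence $\omega(t)\le2t$.

The Bell mixtures of \cite{tm}, with weights $(1\pm\theta)/2$, form a binomial
submodel on which $g=|\theta|$. The classical local minimax theorem \cite{vdv}
at small $\theta>0$ gives $\liminf nR_n\ge1$. Therefore $\gamma=1$, and
\[
R_n\sim C_*/n,\qquad 1\le C_*<\infty .
\]
This holds for the worst case over all states, including every singular point
of the concurrence.

Other powers occur as well. On pure states of $\mathbb C^l\otimes\mathbb C^l$
with coefficient matrix $W$, the G-concurrence \cite{gour} is
$l|\det W|^{2/l}$. It is H\"older continuous of order $2/l$, and this order is
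exact at a simple zero of the determinant. Hence $R_n\sim C_*n^{-2/l}$.

\subsection{A model with two states}

Let $r=0$. By Proposition~\ref{prop:design}, every design gives
\[
\Phi\big(\alpha\beta/\tr\alpha\beta\big)\le-\log\tr\alpha\beta .
\]
Let $\Theta=\{\rho,\sigma\}$, with both states invertible. Put $\rho$ on a left
arc of length $s$, and $\sigma$ on the complementary right arc. Then
$\alpha=\rho^s$ and $\beta=\sigma^{1-s}$. The matrices
$\rho^s\sigma^{1-s}/\tr\rho^s\sigma^{1-s}$ form a path from $\sigma$ to $\rho$,
so
\[
E_0\le-\log\min_{0\le s\le1}\tr\rho^s\sigma^{1-s}.
\]
With Theorem~\ref{th:discrete}, this is the converse of Nussbaum and Szko{\l}a
\cite{ns}. By \cite{audenaert}, no path is lower. This optimal path leaves the
Hermitian matrices unless $\rho$ and $\sigma$ commute.

\subsection{A discrete function with a nuisance parameter}\label{sec:qubit}

Fix $p\in(0,1)$ with $p\ne1/2$, and $0<x<\sqrt{p(1-p)}$. Let
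\[
\rho=\begin{pmatrix}p&0\\0&1-p\end{pmatrix},\qquad
\tau_y=\begin{pmatrix}p&x-iy\\x+iy&1-p\end{pmatrix}.
\]
The model consists of $\rho$ and the states $\tau_y$ with $y\in J$, where
$0\in J\subset\mathbb R$. We estimate the real part of the off-diagonal entry,
which is $0$ or $x$, without bias. Proposition~\ref{prop:tm} bounds the exponent
at $\rho$ by $\log(1+x^2/(p(1-p)))$.

If $Z$ has the diagonal of $\rho$ and off-diagonal entries $u,v$, then
\[
\tr\rho^{-s}Z\rho^{s-1}Z^\dagger=1+\frac{|u|^2}{a_s}+\frac{|v|^2}{a_{1-s}},
\qquad a_s=p^s(1-p)^{1-s}.
\]
For finite $J$, the set $Y$ consists of the states $\tau_y$, and
Theorem~\ref{th:unbiased} gives the exponent
\[
\log\big(1+2x^2/\sqrt{p(1-p)}\big).
\]
For infinite $J$, the set $Y$ is the complex line $u+v=2x$. The minimum of the
trace on this line is $1+4x^2/(a_s+a_{1-s})$. This is least at $s=0$ and $s=1$,
so the exponent is
\[
\log(1+4x^2).
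\]
The three values are strictly decreasing. The last is attained at a
non-Hermitian matrix, however small the infinite set $J$ is.

\section{Proofs}\label{sec:proof}

We begin with three lemmas. Let $dZ$ be Lebesgue measure on $\Z$, and put
$d\nu=\|Z\|^{-2N-2}dZ$. With $z=Z-I/d$ we have $\|Z\|^2=1/d+\|z\|^2$, so $\nu$ is
finite. The letter $C$ denotes constants which do not depend on $n$.

\begin{lemma}\label{lem:env}
Under (\ref{eq:F}), the potential exists, is $2\lambda^{-1/2}$-Lipschitz, and
satisfies
\[
\big|\Phi(Z)-\log\|Z\|^2\big|\le\sup|r|+\log(1/\lambda).
\]
\end{lemma}
{\bf Proof.} We have $\|X\|\le\|X\|_\rho\le\lambda^{-1/2}\|X\|$, and
$\|Z\|_\rho\ge1$ on $\Z$. So $w$ has the stated Lipschitz constant and the
stated bounds. In particular, $\log\|Z\|^2-\sup|r|$ is a psh minorant of $w$.
The upper regularization of the supremum of all psh minorants is psh. It is
still a minorant, because $w$ is continuous. This is $\Phi$, and it obeys the
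bounds. For traceless $X$, the function
$\Phi(\cdot+X)-2\lambda^{-1/2}\|X\|$ is a psh minorant of $w$, and hence is at
most $\Phi$. \hfill$\Box$

\bigskip
The next lemma compares the MSE of an observable with a weighted norm of its
expectation, continued to $\Z$.

\begin{lemma}\label{lem:norm}
Let $\rho\ge\lambda I$ be a state and let $c\in\mathbb R$.

(a) Let $T$ be Hermitian on ${\cal H}^{\otimes n}$. Put
$f(Z)=\tr Z^{\otimes n}T$ and $v=\tr\rho^{\otimes n}(T-c)^2$. For $Z\in\Z$ and
traceless $X$,
\[
|f(Z)-c|^2\le v\,e^{nq_\rho(Z)},\qquad
|\partial_Xf(Z)|^2\le n^2\lambda^{-1}\|X\|^2\,v\,e^{nq_\rho(Z)} .
\]

(b) Let $f$ be a complex polynomial on $\Z$ of degree at most $n$. There is a
Hermitian $T$ on ${\cal H}^{\otimes n}$, independent of $\rho$ and $c$, such that
$\tr\sigma^{\otimes n}T={\rm Re}f(\sigma)$ for all states $\sigma$, and
\[
\tr\rho^{\otimes n}(T-c)^2\le C\,n^N\int|f-c|^2e^{-nq_\rho}\,d\nu .
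\]
Here $C$ depends only on $d$ and $\lambda$.
\end{lemma}
{\bf Proof.} (a) The Cauchy--Schwarz inequality gives
\[
|\tr(X_1\otimes\cdots\otimes X_n)(T-c)|\le\sqrt v\,\prod_j\|X_j\|_\rho .
\]
Since $T$ is Hermitian, the left side is unchanged when all the $X_j$ are
replaced by their adjoints. Taking every $X_j=Z$ proves the first claim. The
derivative $\partial_Xf$ is a sum of $n$ such traces, each with one factor $X$
and $n-1$ factors $Z$. Since $q_\rho\ge0$, the second claim follows.

(b) Make $f$ homogeneous of degree $n$ with powers of $\tr Z$. Then
$f(Z)=\tr Z^{\otimes n}T_0$ for a permutation invariant operator $T_0$. Let $T$
be the Hermitian part of $T_0$. Its polynomial is
$f_1(Z)=\frac12\big(f(Z)+\overline{f(Z^\dagger)}\big)$. Both $q_\rho$ and $\nu$
are invariant under $Z\mapsto Z^\dagger$, so the integral for $f_1$ is at most
the integral for $f$.

The operator $S=(T-c)(\rho^{1/2})^{\otimes n}$ is a symmetric tensor of order $n$
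over the $(N+1)$-dimensional space of matrices. Hence
\[
\tr\rho^{\otimes n}(T-c)^2=\|S\|^2
=\binom{n+N}{N}\,{\rm E}\,|\tr W^{\otimes n}S|^2,
\]
where $W$ is uniform on the unit sphere. Compute this average in the projective
chart $W=\rho^{1/2}+\zeta$, with $\zeta\perp\rho^{1/2}$. There
$Z=\rho^{1/2}W$ ranges over $\Z$, and the average is
\[
\frac{N!}{\pi^N}\int|f_1(Z)-c|^2(1+\|\zeta\|^2)^{-n-N-1}d\zeta .
\]
It remains to note that
$1+\|\zeta\|^2=\|Z\|_\rho^2\ge\max\{e^{q_\rho(Z)},\|Z\|^2\}$ and
$d\zeta\le\lambda^{-N}dZ$. \hfill$\Box$

\bigskip
The last lemma is the standard $\bar\partial$ argument for approximation theorems
of Bernstein--Walsh--Siciak type \cite{siciak}.

\begin{lemma}\label{lem:approx}
Let $\Phi$ be a potential, and let $h$ be a compactly supported Lipschitz
function on $\Z$. For each $n\ge1$ there is a polynomial $f$ of degree at most
$n$ with
\[
\int|f-h|^2e^{-n\Phi}d\nu\le C\int|\bar\partial h|^2e^{-n\Phi}dZ,
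\]
where $C$ depends only on $d$.
\end{lemma}
{\bf Proof.} Solve $\bar\partial u=\bar\partial h$ by (H) with $\varphi=n\Phi$,
and put $f=h-u$. Then $f$ is entire. The inequality holds because
$d\nu\le C(1+\|z\|^2)^{-2}dZ$. By Lemma~\ref{lem:env},
\[
\int|f|^2(1+\|z\|^2)^{-n-2}dZ<\infty .
\]
The homogeneous parts of $f$ in $z$ are orthogonal on spheres. A nonzero part of
degree $j$ therefore has $j+N<n+2$. As $N\ge3$, this gives $j\le n$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th:path}}

By projecting on the direction of $g(\rho)-g(\sigma)$, we may assume $m=1$. Let
$v>R_n^r$, and choose $M$ with $V_\tau(M)\le ve^{-nr(\tau)}$ for all
$\tau\in\Theta$. Let $T$ be its observable and $f(Z)=\tr Z^{\otimes n}T$.

Fix a traceless $X\ne0$. By (\ref{eq:pvm}) and Lemma~\ref{lem:norm}(a), the psh
function
\[
\frac1n\log\frac{\lambda\,|\partial_Xf|^2}{n^2v\|X\|^2}
\]
is at most $q_\tau-r(\tau)$ for every $\tau\in\Theta$. The same function serves
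for all $\tau$, because differentiation removes the constant $g(\tau)$. It is
therefore at most $\Phi$. Integration along $\cal C$ gives
\[
|f(\rho)-f(\sigma)|\le\sqrt v\,n\lambda^{-1/2}\int_{\cal C}e^{n\Phi/2}\|dZ\| .
\]
Also $|f(\tau)-g(\tau)|\le\sqrt v\,e^{-nr(\tau)/2}$ for $\tau=\rho,\sigma$. Add
the three bounds and let $v$ decrease to $R_n^r$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:design}}

Fix a design. Put $W=F(0)^{-1}ZG(0)^{-1}$ and $X(\zeta)=F(\zeta)WG(\zeta)$. Then
$X(0)=Z$ and $\|W\|^2=\tr\alpha^{-1}Z\beta^{-1}Z^\dagger$. The function
\[
u=\Phi(X/\tr X)+\log|\tr X|^2
\]
is subharmonic away from the isolated zeros of $\tr X$. For each $j$ it
satisfies
\[
u\le\log\min\{\|X\|_{\rho_j}^2,\|X^\dagger\|_{\rho_j}^2\}-r(\rho_j).
\]
So $u$ is bounded above, and it extends subharmonically to the disc with the same
bounds. Almost everywhere on the $j$-th arc, the norm belonging to its side has
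boundary value $\|W\|$. The submean inequality and Fatou's lemma give
$\Phi(Z)=u(0)\le\log\|W\|^2-\bar r$.

Conversely, let $\epsilon>0$. By (P) there is a disc $\phi$ in $\Z$ with
$\phi(0)=Z$, such that the circle average of $w\circ\phi$ is at most
$\Phi(Z)+\epsilon$. The functions whose infimum is $w$ have a common Lipschitz
constant. Hence there is a design with short arcs such that, on the $j$-th arc,
\[
\log\tr A_L^{-1}\phi A_R^{-1}\phi^\dagger-r(\rho_j)\le w\circ\phi+\epsilon .
\]
The first term is the boundary value of $\log\|F^{-1}\phi G^{-1}\|^2$, which is
subharmonic and bounded above. Its value at $0$ is $\log\|W\|^2$. Thus
$\log\|W\|^2-\bar r\le\Phi(Z)+2\epsilon$.

For a single state, $\alpha=\rho^s$ and $\beta=\rho^{1-s}$, where $s$ is the total
length of the left arcs. This gives (\ref{eq:single}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th:discrete}}

Write $E=E_r$. Taking a segment between two states in (\ref{eq:E}) shows that
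$|E|\le\sup|r|+\log(1/\lambda)$. By Lemma~\ref{lem:env}, the set
$\{\Phi\le E+1\}$ lies in a ball of radius $C$.

{\it Lower bound.} Choose $\rho,\sigma$ and a path for which the maximum in
(\ref{eq:E}) is at most $E+1/n$. Divide $\Z$ into closed cubes of side $1/n$. At
most $Cn^{2N}$ of them meet the path. Among these there is a chain of distinct
cubes, each touching the next, from $\rho$ to $\sigma$. It contains a polygonal
path from $\rho$ to $\sigma$ of length at most $Cn^{2N-1}$. Since $\Phi$ is
Lipschitz, $\Phi\le E+C/n$ on this path. The denominator in
Theorem~\ref{th:path} is then at most $Cn^{2N}e^{nE/2}$. The numerator is at
least the smallest distance between distinct values of $g$.

{\it Upper bound.} We may assume $m=1$. Indeed, we can label the values of $g$ by
integers, estimate the label, and round to the nearest label, at the cost of a
constant factor.

Let $\Omega=\{\Phi<E\}$ and $\Theta'=\{\rho\in\Theta:-r(\rho)<E\}$. Since
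$\Phi(\rho)\le-r(\rho)$, we have $\Theta'\subset\Omega$. The components of the
open set $\Omega$ are path connected. By (\ref{eq:E}), two states of $\Theta'$ in
the same component have the same value of $g$. Let $H$ take this value on such a
component, and let $H=0$ elsewhere. Put
\[
h=H\cdot\min\{1,\ n\max(E-\Phi,0)\}.
\]
This function is $Cn$-Lipschitz. To check this for points in different
components, use a point of the segment between them which lies outside $\Omega$.
Moreover $\bar\partial h$ vanishes outside $\{E-1/n\le\Phi\le E\}$. So
Lemma~\ref{lem:approx} gives a polynomial $f$ of degree at most $n$ with
\[
\int|f-h|^2e^{-n\Phi}d\nu\le Cn^2e^{-nE}.
\]

Now take any $\rho\in\Theta$. Since $q_\rho\ge\Phi+r(\rho)$,
\begin{equation}\label{eq:one}
\int|f-h|^2e^{-nq_\rho}d\nu\le Cn^2e^{-n(E+r(\rho))}.
\end{equation}
Consider $O=\{q_\rho<E+r(\rho)-1/n\}$. If $O$ is not empty, it is the union of two
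ellipsoids centred at $\rho$, and $\rho\in\Theta'$. In that case $O$ is connected
and lies in $\{\Phi<E-1/n\}$, so $h=g(\rho)$ on $O$. Outside $O$ we have
$e^{-nq_\rho}\le e^{1-n(E+r(\rho))}$. As $h$ is bounded and $\nu$ is finite,
\begin{equation}\label{eq:two}
\int|h-g(\rho)|^2e^{-nq_\rho}d\nu\le Ce^{-n(E+r(\rho))}.
\end{equation}
Let $M$ be the spectral measure of the observable which Lemma~\ref{lem:norm}(b)
assigns to $f$. By (\ref{eq:one}) and (\ref{eq:two}),
\[
V_\rho(M)\le Cn^{N+2}e^{-n(E+r(\rho))}
\]
for every $\rho\in\Theta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:unbiased}}

Since $g$ has an unbiased estimator, it extends to a polynomial on $\Z$. Fix such
an extension, and put $g_0=g-g(\rho)$. Write $\Phi=\Phi_\rho$ and
$t=\min_Y\Phi$. The minimum exists by Lemma~\ref{lem:env}, and by
(\ref{eq:single}) it is the asserted exponent.

Let $M$ be unbiased, with polynomial $f$. Then $f=g$ on $\Theta$, and hence on
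$Y$. By Lemma~\ref{lem:norm}(a), the psh function
$\frac1n\log(|f-g(\rho)|^2/V_\rho(M))$ is at most $q_\rho$, so it is at most
$\Phi$. Therefore
\[
U_n\ge|g_0(Z)|^2e^{-n\Phi(Z)}\qquad(Z\in Y).
\]
By the minimality of $Y$, the polynomial $g_0$ does not vanish identically on any
irreducible component of $Y$. So it is nonzero on a subset of $Y$ which is dense
in the Euclidean topology. Hence $\limsup-\frac1n\log U_n\le t$.

If $t=0$, the reverse bound holds because $U_n$ does not increase with $n$.
Otherwise let $0<s<t$. Take polynomials $u_j$ whose common zero set is $Y$. By
(C), there are holomorphic $H_j$ on $\{\Phi<t\}$ with $\sum u_jH_j=1$. Let $\chi$
be Lipschitz, equal to $1$ on $\{\Phi\le s\}$, and compactly supported in
$\{\Phi<t\}$. Lemma~\ref{lem:approx} gives polynomials $p_j$ of degree at most
$n$ with
\[
\int|p_j-\chi H_j|^2e^{-n\Phi}d\nu\le Ce^{-ns}.
\]
Put $f=g-g_0\sum u_jp_j$. Each $g_0u_j$ vanishes on $\Theta$, so $f=g$ there. Also
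\[
f-g(\rho)=g_0(1-\chi)-\sum_jg_0u_j\,(p_j-\chi H_j).
\]
Let $b$ bound the degrees of $g_0$ and of the $g_0u_j$. These polynomials are
$O(e^{b\Phi/2})$ by Lemma~\ref{lem:env}. Thus $\deg f\le n+b$, and
\[
\int|f-g(\rho)|^2e^{-(n+b)\Phi}d\nu\le Ce^{-ns}.
\]
As $\Phi\le q_\rho$, Lemma~\ref{lem:norm}(b) gives an unbiased estimator on $n+b$
copies whose MSE at $\rho$ is at most $Cn^Ne^{-ns}$. Let $s$ increase to $t$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th:finite}}

{\it Reduction to pure states.} We use the random purification channel of
\cite{twz}, in the form given in \cite{gml}. It was applied to tomography in
\cite{pstw}. Let $\iota=\sum_j|j\rangle\otimes|j\rangle$, and define by Haar
integration
\[
P=\int\big((I\otimes U)|\iota\rangle\langle\iota|(I\otimes U^\dagger)\big)
^{\otimes n}dU .
\]
Since $(A\otimes I)\iota=(I\otimes A^T)\iota$, the operator $P$ commutes with
$(A\otimes I)^{\otimes n}$ for unitary $A$. This is a polynomial identity in $A$,
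so it holds for all $A$. The partial trace of $P$ over the second factors is
$I$. Hence $X\mapsto P^{1/2}(X\otimes I)P^{1/2}$ is a channel. It sends
$\rho^{\otimes n}$ to an average of $|\psi\rangle\langle\psi|^{\otimes n}$ over
purifications $\psi$ of $\rho$. It therefore suffices to construct an estimator
for $\tilde\Theta$.

{\it Two estimates.} Let $V(v,y)$ denote the MSE of a fixed POVM on a unit vector
$v$, with target $y$. If all outcomes are within distance $Q$ of $y'$, then
\begin{equation}\label{eq:stab}
\sqrt{V(v,y)}\le\sqrt{V(v',y')}+|y-y'|+Q\|v-v'\| .
\end{equation}
This follows from Minkowski's inequality, because $\sqrt{V(\cdot,y')}$ is a
seminorm bounded by $Q\|\cdot\|$. In the definition of $\R(\Gamma,y)$ we may
restrict the outcomes to the convex hull of the $y_i$, and then an optimal POVM
exists by compactness. Taking for $v_i$ the columns of $\Gamma^{1/2}$, we see from
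(\ref{eq:stab}) that $\R$ is continuous.

Put $\omega_n=\omega(n^{-1/2})$, which is positive by (\ref{eq:dbl}). Unit vectors
at distance at most $n^{-1/2}$ satisfy
$|\langle\psi|\psi'\rangle|^n\ge(1-\frac1{2n})^n\ge\frac12$. For two points with
equal weights, (\ref{eq:sld}) gives $\R\ge|\Gamma_{12}|^2|y_1-y_2|^2/4$. Hence
\begin{equation}\label{eq:twopt}
B_{n,k}\ge\omega_n^2/16\qquad(k\ge2).
\end{equation}

{\it First stage.} As in the smooth theory \cite{gm}, we measure in two stages.
Let $\psi$ be the true vector, and let $\delta$ denote the distance between unit
vectors minimized over phases. Apply the covariant pure state measurement
\cite{hayashi} to $l=\lceil\epsilon n\rceil$ copies. Its outcome $\phi_0$ has
density $\binom{l+N}{N}|\langle\phi_0|\psi\rangle|^{2l}$ on the unit sphere. So
$1-|\langle\phi_0|\psi\rangle|^2$ has the law ${\rm Beta}(N,l+1)$, and
\[
{\rm E}\,\delta(\phi_0,\psi)^{2j}\le(2(N+j)/l)^j\qquad(j=1,2,\dots).
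\]
Fix a finite $n^{-1/2}$-net of $\tilde\Theta$, and let $\phi$ be its
$\delta$-nearest point to $\phi_0$. Then
\[
\xi:=\sqrt n\,\delta(\phi,\psi)\le2\sqrt n\,\delta(\phi_0,\psi)+1 .
\]
So each moment of $\xi$ is bounded in terms of its order, $\epsilon$ and $d$.

{\it Second stage.} Let $L\ge1$ and $\eta>0$. Consider the
$\psi'\in\tilde\Theta$ with $\|\psi'-\phi\|\le L/\sqrt n$. By (\ref{eq:dbl}), the
points
\[
\big(\sqrt n(\psi'-\phi),\ (g(\psi')-g(\phi))/\omega_n\big)
\]
lie in a ball of radius $L+KL^\kappa$. Choose $\psi_1,\dots,\psi_k$ among these
vectors, with repetitions allowed, whose points form an $\eta$-net. We can do so
with a number $k\ge2L$ that depends only on $L,\eta,d,m,K,\kappa$. On the
remaining $n$ copies use a minimax estimator for these $k$ vectors, with outcomes
in the convex hull of the $g(\psi_i)$.

Suppose $\xi\le L$. Then for some $i$ we have
$\delta(\psi^{\otimes n},\psi_i^{\otimes n})\le\sqrt n\,\delta(\psi,\psi_i)
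\le\eta$ and $|g(\psi)-g(\psi_i)|\le\eta\omega_n$. So (\ref{eq:stab}) applies with
$Q=2KL^\kappa\omega_n$. If $\xi>L$, the error is at most $2K\xi^\kappa\omega_n$.
The MSE is therefore at most
\[
\Big(\sqrt{B_{n,k}}+\eta(1+2KL^\kappa)\omega_n\Big)^2
+4K^2\omega_n^2\,{\rm E}[\xi^{2\kappa};\,\xi>L].
\]
Choose $L$ large, and then $\eta$ small. By (\ref{eq:twopt}), the result is at
most $(1+\epsilon)B_{n,k}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:power}}

Suppose $\omega(t_0)=0$ with $t_0>0$. Since $\tilde\Theta$ has a finite
$t_0/2$-net, $g$ takes finitely many values. Apply the covariant measurement to all
$n$ purified copies, and report the value of $g$ at the nearest point of this net.
The report is correct if $\delta(\phi_0,\psi)\le t_0/4$. By the formula for the
density of $\phi_0$, the opposite event has exponentially small probability,
uniformly in $\psi$. With Theorem~\ref{th:discrete}, this proves part 1.

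Otherwise $\omega(t)$ lies between two positive multiples of $\min(t,1)^\gamma$,
so (\ref{eq:dbl}) holds. Fix $k\ge2$ and put $t=n^{-1/2}$. In the definition of
$B_{n,k}$ we may choose the phases so that $\langle\psi_1|\psi_i\rangle\ge0$. Then
$\langle\psi_1|\psi_i-\psi_1\rangle=-\frac12\|\psi_i-\psi_1\|^2$, and so
\[
\langle\psi_i|\psi_j\rangle
=1+\frac1n\Big(\langle h_i|h_j\rangle-\tfrac12\|h_i\|^2-\tfrac12\|h_j\|^2\Big).
\]
The sets $S_k(t)$ are nonempty and uniformly bounded. The function $\R$ is
continuous, invariant under translations of $y$, and quadratic under scalings of
$y$. Hence
\[
n^\gamma B_{n,k}=\sup_{(h,y)\in S_k(t)}\R(\Gamma(h),y)+o(1).
\]

Let $C_k$ be the maximum of $\R(\Gamma(h),y)$ on the compact set $S_k$. By
compactness, $\limsup n^\gamma B_{n,k}\le C_k$. For the other direction, take a
maximizer in $S_k$. Since $\gamma$ is rational, its distance from $S_k(t)$ is a
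semialgebraic function of $t$. A bounded semialgebraic function has a limit as
$t\to0$ \cite{bcr}. This one tends to $0$ along some sequence, so its limit is $0$.
Therefore $n^\gamma B_{n,k}\to C_k$.

By (\ref{eq:B}) and (\ref{eq:twopt}), we have
$\liminf n^\gamma R_n\ge\sup_kC_k=C_*>0$. Since $R_n$ is non-increasing,
Theorem~\ref{th:finite} gives, for each $\epsilon>0$, a $k$ with
\[
\limsup_{n\to\infty}n^\gamma R_n\le(1+\epsilon)^{1+\gamma}C_k .
\]
So $C_*$ is finite, and letting $\epsilon\to0$ proves part 2. \hfill$\Box$

\section{Discussions}\label{sec:disc}

The obstacle met in \cite{tm} was the missing product rule for SLD differences.
In the discrete case, the RLD quantity already contains the exact answer once
it is read on complex matrices. An observable obeys both its left and its right
version, and the psh envelope combines these constraints over the whole model.
In the continuous case, purification supplies a product rule and loses nothing
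in minimax risk.

Several problems remain. Theorem~\ref{th:discrete} uses (\ref{eq:F}) to control
derivatives in all directions, and we do not know the exponent for general
models with singular states. The numbers $E_r$ and $C_*$ are given by
variational problems, which we have not solved in closed form in general. In
particular, the numerical value of $C_*$ for concurrence is open. Finally, all
our constants depend on the dimension, so Gaussian state models would need
further arguments.

\end{document}
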